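# The Limits of Representation Learning and Recovery in the ReLU Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Mazumdar and Rawat posed two problems for signals $\mathbf y=\mathrm{ReLU}(A\mathbf c+\mathbf b)$, where $A$ is a $d\times k$ matrix and $\mathbf b$ is a random bias. We prove matching lower and upper bounds for a version of each.

The first problem is to learn a layer from its outputs, with no distributional assumption on the latent vectors beyond $\|A\mathbf c\|_\infty\le\gamma$. We show that learning a $d\times k$ layer that represents all but an $\epsilon$ fraction of future signals takes
$$\Theta\Big(\frac{dk}{\epsilon}\,\min\Big\{\log\gamma,\ k\log\frac dk+\log\frac1\epsilon\Big\}\Big)$$
samples, provided $d\ge 2k$, $k$ exceeds a constant and $\gamma$ exceeds a polynomial in $d/\epsilon$. For large $\gamma$, every learner therefore needs order $k\log(d/k)$ samples *per weight*. Without the ReLU, $O(k/\epsilon)$ samples in total suffice.

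The second problem is to recover a unit vector $\mathbf c$ from $\mathbf y+\mathbf e+\mathbf w$, where $\mathbf e$ contains $s$ oblivious outliers and $\|\mathbf w\|_\infty\le\delta\le1$. For Gaussian $A$ and a hidden Gaussian bias, the minimax error is $\Theta(\min\{1,\sqrt{k/(d-s)}+\delta\sqrt{kd}/(d-s)\})$. It is attained in linear time.

## 1 Introduction

Write $\mathrm{ReLU}(x)=\max(0,x)$, applied coordinatewise to vectors. A single-layer ReLU-network maps a latent vector $\mathbf c\in\mathbb R^k$ to the message
$$\mathbf y=\mathrm{ReLU}(A\mathbf c+\mathbf b)\in\mathbb R^d. \tag{1}$$
In the model of Mazumdar and Rawat [MR18], the bias $\mathbf b$ is drawn once and shared by all messages. They ask two questions, corresponding to the two phases of an associative memory.

1. **Learning.** From $n$ messages, find a layer of the same size that represents the data.
2. **Recovery.** From one message corrupted by outliers and dense noise, estimate its latent vector.

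For the first question, [MR18] bound the Frobenius error of an estimate of $M=[A\mathbf c^1,\dots,A\mathbf c^n]$, for arbitrary latent vectors with $\|M\|_\infty\le\gamma$. In this generality no estimator has a nontrivial worst-case Frobenius error (Remark 1). An associative memory does not need $M$, however. It needs a learned layer that also represents future messages, and we determine the cost of this guarantee.

Later results on learning such layers assume Gaussian latent vectors [WDS19] or structural conditions on the matrix [LWHQB24]. Distribution-free results are known for dictionary learning [VMB11, GJBKS15] and nonlinear coding schemes [LR18]. These are upper bounds from covering numbers, which scale as the number of parameters times a logarithm of norm bounds. Without norm bounds one can count sign patterns of polynomials. For $k$-dimensional projections of linear programs in $d$ variables, Sakaue and Oki [SO24] obtain pseudo-dimension $\tilde O(dk^2)$ in this way, with a lower bound of $\Omega(dk)$. The recent preprint [VP26] studies the related VC dimension of polytopes with few vertices.

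A lower bound on VC dimension would not answer our question. Our learner sees only positive examples and is never penalized for representing too much. If it is unsure which of two messages can occur, it may try to represent both.

For the second question, [MR18] analyze a generalized LASSO and obtain error $O(\sqrt{(k+s)\log d/d})$. For *linear* measurements with oblivious outliers and noise of unit size, the optimal rate is $\sqrt{kd}/(d-s)$ [DNS21]. For ReLU measurements, [DKPT23] tolerate a vanishing fraction of clean coordinates with polynomially many samples, but do not determine the rate.

**Main result for representation learning.** Theorem 1 gives the sample complexity stated in the abstract, up to absolute constants. The lower bound holds for every learner, even one that is told $\mathbf b$ and may miss each coordinate by $\sqrt\gamma$. The upper bound holds for exact representation.

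The hard instance prevents the learner from representing both of two alternatives. Certain frequent messages force it to copy a fixed system of linear inequalities. Others force pairs of its weights to be equal, without revealing their value. Each pair then defines a point on a parabola, from which the inequalities decode up to order $k\log(d/k)$ bits. The learner must commit to each bit.

Storing many bits in a weight is the bit-extraction idea of [BMM98, BHLM19], where the decoding uses depth. Here it is done by the search for a latent vector in one layer, in the spirit of the small lifted descriptions of polygons in [BN01]. The term $\log(1/\epsilon)$ uses a coupon-collector argument familiar from proper learning [BHMZ20].

**Main result for noisy recovery.** Theorem 2 gives the minimax error for every $s<d$ and $\delta\le1$. For $s\le0.99d$ it is of order $\min\{1,\sqrt{k/d}\}$, with no term in $s$. For larger $s$, noise inside the ReLU is much less harmful than noise outside it. When $\delta=0$, the rate is the same as if the outlier locations were known. The estimator is a correlation estimator, as in [PVY17], with a score that detects rectified coordinates.

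**Organization.** Section 2 contains the notation, a standard tool and the two models. Sections 3 and 4 treat learning and recovery. Two lemmas are proved in the appendix.

## 2 Notation and Tools

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|_\infty$ for the largest absolute entry. The submatrix of $A$ with rows $S$ and columns $T$ is $A_{S,T}$, and $A_S$ keeps all columns. The pseudoinverse of $A$ is $A^+$. The symbols $O$, $\Omega$, $\Theta$ hide absolute constants.

### 2.2 A generalization bound

Let $\{\mathcal S_\vartheta\}$ be a semialgebraic family of sets with parameter $\vartheta\in\mathbb R^\nu$. Suppose that, for each $\mathbf y$, the signs of at most $F$ polynomials in $\vartheta$ of degree at most $\Delta$ determine whether $\mathbf y\in\mathcal S_\vartheta$.

**Proposition 1** ([GJ95, Corollary 2.1] and [BEHW89]). *Draw $n\ge\max\{\nu,8/\epsilon\}$ points i.i.d. from any distribution. The probability that some $\mathcal S_\vartheta$ of measure less than $1-\epsilon$ contains all of them is at most*
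$$2(16e\Delta Fn/\nu)^\nu\,2^{-\epsilon n/2}.$$
*For $\epsilon\le1/2$, this is at most $0.1$ once $n$ exceeds an absolute constant times $(\nu/\epsilon)\log(F\Delta/\epsilon)$.*

### 2.3 System model

**Model for learning.** The coordinates of $\mathbf b$ are i.i.d., with density at most $1$ and $\mathbb E|b_i|\le1$. The standard Gaussian is an example. A *$\gamma$-bounded instance* is a matrix $A\in\mathbb R^{d\times k}$ and a distribution $\mu$ on $\mathbb R^k$ with $\|A\mathbf c\|_\infty\le\gamma$ almost surely. It is fixed before $\mathbf b$ is drawn.

The learner receives the messages (1) of $n$ independent draws from $\mu$. It returns $\hat A\in\mathbb R^{d\times k}$ and $\hat{\mathbf b}\in\mathbb R^d$. A message $\mathbf y$ is *represented with tolerance $\tau$* if
$$\|\mathbf y-\mathrm{ReLU}(\hat A\hat{\mathbf c}+\hat{\mathbf b})\|_\infty\le\tau\quad\text{for some }\hat{\mathbf c}\in\mathbb R^k.$$
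Let $\mathrm{err}_\tau$ be the probability that a fresh message, with the same $\mathbf b$, is not represented. As in [MR18], the learned layer has latent dimension $k$. Some such restriction is needed, since latent dimension $d$ represents everything.

**Model for recovery.** The entries of $A$ and $\mathbf b$ are independent standard Gaussians, and
$$\mathbf v=\mathrm{ReLU}(A\mathbf c+\mathbf b)+\mathbf e+\mathbf w,\qquad \|\mathbf c\|_2=1,\quad\|\mathbf e\|_0\le s,\quad\|\mathbf w\|_\infty\le\delta. \tag{2}$$
The vectors $\mathbf c,\mathbf e,\mathbf w$ are fixed before $A$ and $\mathbf b$ are drawn. The estimator knows $A,\mathbf v,s,\delta$. Like the LASSO of [MR18], it does not use $\mathbf b$.

## 3 Sample complexity of learning a single-layer ReLU-network

We first explain why we do not measure the error in $M$.

**Remark 1.** If $\gamma\ge200d$, every $M$ with entries in $[-\gamma,-\gamma/2]$ produces only zero messages with probability at least $0.99$. Two such matrices of rank one are $\gamma\sqrt{dn}/2$ apart. Every estimator thus has worst-case Frobenius error $\Omega(\gamma\sqrt{dn})$, which the zero matrix attains. This is consistent with [MR18, Theorem 3]. That bound on the squared error has a factor $1/\omega_p$, and its proof uses $n-1$ disjoint intervals of probability at least $\omega_p$ each.

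**Theorem 1.** *There are absolute constants $c_1,C_0,C_1>0$ such that the following holds. Let $k\ge128$, $d\ge2k$, $0<\epsilon\le10^{-5}$ and $\gamma\ge(d/\epsilon)^{C_0}$. Put*
$$N=\frac{dk}{\epsilon}\min\Big\{\log\gamma,\ k\log\frac dk+\log\frac1\epsilon\Big\}.$$

*(a) If $n\le c_1N$, then for every learner, possibly randomized and given $\mathbf b$, some $\gamma$-bounded instance has $\mathbb P(\mathrm{err}_{\sqrt\gamma}\le\epsilon)<2/3$.*

*(b) If $n\ge C_1N$, then some learner, not given $\mathbf b$, has $\mathbb P(\mathrm{err}_0\le\epsilon)\ge2/3$ on every $\gamma$-bounded instance.*

For $\gamma$ polynomial in $d/\epsilon$, the sample complexity is $\Theta((dk/\epsilon)\log(d/\epsilon))$. For large $\gamma$ and constant $\epsilon$, it is $\Theta(dk^2\log(d/k))$. We make no claim about running time in (b).

### 3.1 The hard network

**Scaling.** Let $\Lambda=\gamma^{1/C_0}\ge d/\epsilon$ and $\eta=\gamma^{-1/4}$. We write $O^*(x)$ for a quantity whose entries are bounded in absolute value by $\Lambda^Cx$, where $C$ is absolute and independent of $C_0$. We choose $C_0$ last, so that every $O^*(\eta)$ below is less than $0.01$ and every $O^*(1)$ is at most $\gamma^{1/4}$.

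We construct a matrix $A$ and latent vectors with entries $O^*(1)$. The instance uses the weights $\gamma^{3/4}A$, so it is $\gamma$-bounded. For the analysis, divide all outputs by $\gamma^{3/4}$. The tolerance becomes $\eta$. The rescaled bias, still called $\mathbf b$, satisfies $\|\mathbf b\|_\infty\le\eta$ except with probability $d/\sqrt\gamma\le0.01$. Fix such a bias. The instance will not depend on it.

Set
$$J=\lfloor k/64\rfloor,\quad D=\lfloor d/8\rfloor,\quad H=1+\lfloor\tfrac12\log_2(d/k)\rfloor,\quad m=2^H,\quad B=32m,$$
$$L=\min\{J,\lfloor\log_B\Lambda\rfloor\},\quad T=\lfloor1/(1600\epsilon)\rfloor,\quad R=3\Lambda^2.$$
Since $B\le d\le\Lambda$ and $\log_2B\le6H$, we have
$$LH=\Omega\big(\min\{\log\gamma,\ k\log(d/k)\}\big). \tag{3}$$

**Units.** The latent vector is $\mathbf c=(\mathbf x,\boldsymbol\kappa)$, where
$$\mathbf x=(o,\mathbf u,\mathbf u',z,z',\boldsymbol\alpha,\boldsymbol\beta),\qquad o,z,z'\in\mathbb R,\quad \mathbf u,\mathbf u'\in\mathbb R^J,\quad\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^L.$$
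The *control vector* $\boldsymbol\kappa$ holds the remaining coordinates, of which there are at least $38$. It defines the polynomial
$$q_{\boldsymbol\kappa}(\lambda)=\sum_{j=0}^{18}(\kappa_{2j+1}-\kappa_{2j+2})\lambda^j.$$
Each coordinate of $\boldsymbol\kappa$ is copied by one *control unit*. Every other unit $i$ has a linear form $f_i$ and an integer label $\lambda_i$, and
$$(A\mathbf c)_i=f_i(\mathbf x)+q_{\boldsymbol\kappa}(\lambda_i).$$

For integers $0\le l<L$ and $0\le a<m$, define the linear forms
$$X=\sum_lB^l\alpha_l,\qquad Z=\sum_lB^{2l}\beta_l,\qquad r_l=\sum_{j<l}B^{j-l}\alpha_j,\qquad \ell_{l,a}=2a(\alpha_l+r_l)-a^2o-\beta_l.$$
Given $W,W'\in\mathbb R^{D\times J}$, the forms $f_i$ are listed below. Labels are numbered consecutively from $1$ in the order shown.

| Group | Forms | Labels |
|---|---|---|
| coordinate | each coordinate of $\mathbf x$, in order | one per unit |
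| box | each coordinate of $\mathbf x$, with both signs | one |
| link | $z-z'$; $\ \sum_ju'_j-z$; $\ -z'$ | one per unit |
| range | $z$ and $-z$ | one |
| decoder | $z-X$ and $z'-Z$ | one |
| digit | $-\alpha_l$, $\ \alpha_l-(m-1)o$, $\ \ell_{l,a}\pm\frac34(\alpha_l-ao)$, for all $l,a$ | one |
| bit $(l,h,\sigma)$, for $h\in[H]$, $\sigma\in\{0,1\}$ | $\ell_{l,a}+o/2$, for each $a$ whose $h$-th bit is not $\sigma$ | one per triple |
| padding | $0$ | one |
| first bank | $(W\mathbf u)_i-z$, for $i\in[D]$ | one per unit |
| second bank | $(W'\mathbf u')_i-z'$, for $i\in[D]$ | one per unit |

The control and coordinate units number $k\le d/2$. The next four groups have at most $8J+13\le d/8$ units. The digit and bit groups have $L(2m+2+Hm)\le2Lm^2\le d/8$ units, and the banks have at most $d/4$. Padding brings the total to $d$.

Call the resulting matrix $A(W,W')$. The true matrix is $A=A(W,W)$ with $\|W\|_\infty\le\Lambda$. Fix $K=O^*(1)$ such that $\|A\mathbf c\|_\infty\le K-1$ for all such $W$ and all $\|\mathbf c\|_\infty\le R$. In particular, $K\ge R+1$.

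**Queries.** A *query* $Q$ is a system
$$f_i(\mathbf x)=\phi_i\quad(i\in E),\qquad f_i(\mathbf x)\le\phi_i\quad(i\in I),$$
with $E\cap I=\emptyset$ and $|\phi_i|\le R$, subject to three conditions:

- $E$ consists of all units with labels in a union of at most six disjoint intervals.
- $I$ consists of all units with one of at most three labels, and on $I$ the value $\phi_i$ depends only on the label.
- The inequalities include the box constraint $\|\mathbf x\|_\infty\le R$.

The next lemma turns a query into a message that reveals nothing about its solution.

**Lemma 1.** *For each query $Q$ there are a control vector $\boldsymbol\kappa^Q=O^*(1)$, independent of $W$ and $\mathbf b$, and a message $\mathbf y^Q$, independent of $W$, such that every solution $\mathbf x$ of $Q$ satisfies*
$$\mathrm{ReLU}(A(\mathbf x,\boldsymbol\kappa^Q)+\mathbf b)=\mathbf y^Q.$$

*Proof.* Let $q_0$ be the Lagrange polynomial taking the value $-\phi_i-\eta$ at $\lambda_i$ for $i\in I$. Put $K'=K+\max_{\lambda\in[d]}|q_0(\lambda)|$ and
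$$q(\lambda)=q_0(\lambda)-K'\prod_{[j,j']}(2\lambda-2j+1)(2\lambda-2j'-1)\prod_{\lambda'}(\lambda-\lambda')^2.$$
The products run over the intervals of $E$ and the labels of $I$. Then $q$ has degree at most $18$ and coefficients $O^*(1)$. It agrees with $q_0$ on the labels of $I$, is at least $K$ on those of $E$, and is at most $-K$ on all others.

Choose $\boldsymbol\kappa^Q=O^*(1)$ with all coordinates at least $K$ and $q_{\boldsymbol\kappa^Q}=q$. Define $y^Q_i=\phi_i+q(\lambda_i)+b_i$ for $i\in E$, and $y_i^Q=\kappa_j^Q+b_i$ if unit $i$ copies $\kappa_j$. Set all other coordinates to zero. The claim follows from $|f_i(\mathbf x)|\le K-1$ and $|b_i|\le\eta$. ∎

**Calibration.** The same construction with $I=\emptyset$ gives control vectors $\boldsymbol\kappa^0,\boldsymbol\kappa^1,\boldsymbol\kappa^2$ as follows. Their polynomials are at most $-K$ on both banks, on the second bank, and on the first bank, respectively. They are at least $K$ on all other labels.

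Let $\mathcal K_j=(\mathbf 0,\boldsymbol\kappa^j)+[-1,1]^k$, intersected with $\{\mathbf u=0\}$ for $j=1$ and with $\{\mathbf u'=0\}$ for $j=2$. On each of these cubes, $(A\mathbf c)_i\le-1$ for the banks just named, and $(A\mathbf c)_i\ge1$ for every other unit. A bank is active only when its input $\mathbf u$ or $\mathbf u'$ is zero. Hence these messages do not depend on $W$.

Call a learned layer *calibrated* if it represents the messages of at least $9/10$ of each cube, by volume.

**Lemma 2.** *For every calibrated layer there are $\hat W,\hat W'=O^*(1)$ with the following property. Whenever $\mathbf y^Q$ is represented, some $\mathbf x=O^*(1)$ satisfies all constraints of $Q$ up to $O^*(\eta)$, with the forms of $A(\hat W,\hat W')$.*

**The queries of a cell.** A *cell* is a pair $(i,j)\in[D]\times[J]$, with value $\theta=W_{ij}$. Every query of this cell imposes the box constraint, sets $o=1$, sets $\mathbf u$ to the $j$-th basis vector, and sets the $i$-th form of each bank to zero. There are three kinds.

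- The *check query* adds the equations that set $\mathbf u'$ to the $j$-th basis vector, and $z-z'=0$.
- The *gap query* $t\in\{-T,\dots,T\}$ adds $u'_{j'}=0$ for $j'\ne j$, and
$$\textstyle\sum_{j'}u'_{j'}-z=-2t,\qquad -z'\le t^2-1,\qquad \pm z\le T.$$
- The *bit query* $(l,h,\sigma)$ adds $u'_{j'}=0$ for $j'\ne j$, and
$$\textstyle\sum_{j'}u'_{j'}-z=0,\qquad z-X=0,\qquad z'-Z=0.$$
It also requires all forms in the digit group and the bit group $(l,h,\sigma)$ to be nonpositive.

Each uses at most six intervals and three inequality labels. Call $\theta$ a *word* if $\theta=\sum_lB^la_l$ with digits $a_l\in\{0,\dots,m-1\}$. A word holds $LH$ bits and is at most $\Lambda$.

**Lemma 3.** *(a) For the true matrix, the check query is solvable. Gap query $t$ is solvable if $\theta\in\{-T,\dots,T\}\setminus\{t\}$. Bit query $(l,h,\sigma)$ is solvable if $\theta$ is a word and the $h$-th bit of $a_l$ is $\sigma$.*

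*(b) Suppose a calibrated layer represents the check message of a cell. Then it fails to represent at least one gap message of that cell. For each $(l,h)$, it represents at most one of the cell's two bit messages $(l,h,0)$ and $(l,h,1)$.*

Lemmas 2 and 3 are proved in Appendix A.

### 3.2 The lower bound

*Proof of Theorem 1(a).* There are $P=DJ=\Omega(dk)$ cells. We draw $W$ at random and define $\mu$ as follows, with a parameter $\rho\le1/8$.

- Each of the three cubes has mass $1/4$, spread uniformly.
- The check queries share mass $1/4-\rho$ equally.
- A set of solvable *test queries* shares mass $\rho$ equally.

Mass assigned to a query is placed on a latent vector from Lemma 1. The sample is thus a function of $\mathbf b$, the cube points drawn and the names of the queries drawn.

Suppose the learner *succeeds*, meaning that its error is at most $\epsilon$. Then its layer is calibrated, and it represents the check messages of all but an $8\epsilon$ fraction of the cells. We consider two choices of tests.

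**Bit tests.** Let the entries of $W$ be independent uniform words, and take $\rho=100\epsilon$. The tests are the $PLH$ bit queries that state the true bits.

Given the learned layer, guess that a bit is $1$ exactly when its message with $\sigma=1$ is represented. Suppose the learner succeeds. By Lemma 3(b), a guess is right whenever both the check message and the true bit message are represented. The fraction of wrong guesses is then at most $8\epsilon+\epsilon/\rho\le0.02$.

If $n\le PLH/(1000\epsilon)$, a given bit is queried with probability at most $0.1$. An unqueried bit is uniform given the sample. Each guess is therefore right with probability at most $0.55$. By Markov's inequality, the learner succeeds with probability at most $0.55/0.98<0.57$.

**Gap tests.** Let the entries of $W$ be independent and uniform on $\{-T,\dots,T\}$, and take $\rho=1/8$. The tests are the gap queries with $t\ne\theta$. Each has mass $1/(16TP)$.

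For each cell, guess that $\theta$ is the least $t$ whose gap message is not represented, or $0$ if there is none. Suppose the learner succeeds. By Lemma 3(b), such a $t$ exists whenever the check message is represented. If this guess is wrong, it names an unrepresented test. The fraction of wrong guesses is then at most $8\epsilon+16T\epsilon\le0.02$.

Now let $n\le4PT\log T$. A given test is never drawn with probability at least $e^{-n/(8TP)}\ge T^{-1/2}$. Let $U$ count the undrawn tests of one cell. Then $\mathbb EU\ge2\sqrt T$, and $\operatorname{Var}U\le\mathbb EU$ because the indicators are negatively correlated. Given the queries drawn, $\theta$ is uniform on $U+1$ values. By Chebyshev's inequality, the guess is right with probability at most
$$\mathbb E\frac1{U+1}\le\mathbb P\Big(U<\frac{\mathbb EU}2\Big)+\frac2{\mathbb EU}\le\frac6{\mathbb EU}\le\frac3{\sqrt T}<\frac12.$$
Again the learner succeeds with probability less than $0.57$.

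**Completing the proof.** Add the probability $0.01$ of an exceptional bias and average over $W$. Some fixed instance has success probability below $2/3$ whenever
$$n\le\max\{PLH/(1000\epsilon),\ 4PT\log T\}.$$
By (3), the right side is $\Omega(N)$. ∎

### 3.3 The upper bound

*Proof of Theorem 1(b).* Let $\mathcal R(A,\mathbf b)$ be the set of all messages (1). We give one learner for each term of the minimum, using Proposition 1 with $\nu=d(k+1)$ conditionally on the true bias.

**A bound independent of $\gamma$.** Return any layer whose range contains the sample. A vector $\mathbf y\ge0$ lies in $\mathcal R(A,\mathbf b)$ exactly when the system
$$(A\mathbf c+\mathbf b-\mathbf y)_i=0\quad(y_i>0),\qquad(A\mathbf c+\mathbf b-\mathbf y)_i\le0\quad(y_i=0)$$
is feasible. If it is, a minimal face of the feasible set has the form $\{A_S\mathbf c=(\mathbf y-\mathbf b)_S\}$, where $A_S$ has independent rows. This face contains a point supported on a column set $S'$ with $A_{S,S'}$ invertible. At that point, the Schur complement formula gives
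$$(A\mathbf c+\mathbf b-\mathbf y)_i=\det\begin{pmatrix}A_{S,S'}&(\mathbf b-\mathbf y)_S\\A_{i,S'}&b_i-y_i\end{pmatrix}\Big/\det A_{S,S'}.$$
Feasibility is therefore determined by the signs of the minors of $[A\mid\mathbf b-\mathbf y]$, much as in [SO24]. There are at most $\binom{d+k+1}{k+1}$ minors, of degree at most $k+1$. Proposition 1 shows that $O(\frac{dk}\epsilon(k\log\frac dk+\log\frac1\epsilon))$ samples suffice.

**A bound in terms of $\gamma$.** After a change of latent coordinates, we may assume that $A$ has orthonormal columns and $\|\mathbf c\|_2\le\sqrt d\,\gamma\le\gamma^2$. Let $\mathcal R^\circ(A,\mathbf b)$ consist of the messages of latent vectors with
$$\|\mathbf c\|_2\le\gamma^2\quad\text{and}\quad\min_i|(A\mathbf c+\mathbf b)_i|\ge\gamma^{-2}.$$
Use $n=\lceil C(dk/\epsilon)\log\gamma\rceil$ samples, with $C$ a large absolute constant. Return any layer with orthonormal columns and bias bounded by $\gamma$ whose set $\mathcal R^\circ$ contains them. Since the bias has density at most $1$, the true layer qualifies except with probability $2dn\gamma^{-2}+d/\gamma$. This is at most $0.1$ for large $C_0$.

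It remains to find sets $\mathcal R^\circ\subseteq\mathcal S\subseteq\mathcal R$ to which Proposition 1 applies with $F\Delta=\gamma^{O(1)}$. For $\mathbf y\ge0$ with support $S$, define the $d\times(k+1)$ matrix
$$\Gamma=\big[A(I-A_S^+A_S)\ \big|\ AA_S^+(\mathbf y-\mathbf b)_S+\mathbf b\big].$$
Let $\bar\Gamma$ be $\Gamma$ rounded down to multiples of $\gamma^{-6}$. Put $\mathbf y$ in $\mathcal S(A,\mathbf b)$ if:

- the last column of $\Gamma$ agrees with $\mathbf y$ on $S$, and $\|\Gamma\|_\infty\le2\gamma^2$;
- for some $\|\mathbf c\|_2\le\gamma^2$, all coordinates of $\bar\Gamma(\mathbf c,1)$ outside $S$ are at most $-\gamma^{-2}/2$.

Rounding changes each coordinate of $\Gamma(\mathbf c,1)$ by at most $\gamma^{-2}/2$. If $\mathbf c$ witnesses $\mathbf y\in\mathcal R^\circ$, then $\|A_S^+(\mathbf y-\mathbf b)_S\|_2\le\gamma^2$ and $\Gamma(\mathbf c,1)=A\mathbf c+\mathbf b$. Hence $\mathbf y\in\mathcal S$. If $\mathbf c$ witnesses $\mathbf y\in\mathcal S$, then $\Gamma(\mathbf c,1)\in A\mathbb R^k+\mathbf b$ equals $\mathbf y$ on $S$ and is nonpositive elsewhere. Hence $\mathbf y\in\mathcal R$.

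Finally,
$$A_S^+=\lim_{t\downarrow0}\frac{\operatorname{adj}(tI+A_S^TA_S)A_S^T}{\det(tI+A_S^TA_S)}.$$
The signs of the denominator's coefficients determine its lowest nonzero power $t^j$, and the limit is the ratio of the coefficients of $t^j$. For each $j$, the entries of $\Gamma$ are thus rational functions of $(A,\mathbf b)$ of degree $O(k)$. Comparing them with the entries of $\mathbf y$ and with $O(\gamma^8)$ grid points decides membership in $\mathcal S$. So $F\Delta=\gamma^{O(1)}$, and the learner succeeds with probability at least $0.8$. ∎

## 4 The optimal rate of robust recovery

We turn to model (2). The bound in [MR18, Theorem 4] also covers the error in $\mathbf e$. The following theorem concerns the latent vector alone.

**Theorem 2.** *For $k\ge2$, $0\le s<d$ and $0\le\delta\le1$,*
$$\inf_{\hat{\mathbf c}}\ \sup_{\mathbf c,\mathbf e,\mathbf w}\ \mathbb E\|\hat{\mathbf c}-\mathbf c\|_2=\Theta\Big(\min\Big\{1,\ \sqrt{\frac k{d-s}}+\frac{\delta\sqrt{kd}}{d-s}\Big\}\Big).$$
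*The rate is attained with $O(dk)$ operations, without knowledge of $s$.*

*Proof.* Put $d_0=d-s$ and $x_i=e_i+w_i$. At least $d_0$ of the $x_i$ lie in $[-\delta,\delta]$. Let $\mathbf a_i$ be the $i$-th row of $A$.

**Upper bound.** For a large absolute constant $C_2$, define
$$\psi_0=-\mathbf 1_{[-\delta,\delta]},\qquad\chi=\mathbf 1_{[-2,\infty)}+\mathbf 1_{[2,\infty)},\qquad\psi=\psi_0+C_2\delta\chi.$$
The term $\psi_0$ detects clean rectified coordinates. The term $\chi$ compensates for outliers that land near zero. Let $\mathbf z=\sum_i\psi(v_i)\mathbf a_i$, and return $\hat{\mathbf c}=\mathbf z/\|\mathbf z\|_2$, or any unit vector if $\mathbf z=0$.

The variable $G=\langle\mathbf a_i,\mathbf c\rangle+b_i$ has density $\varphi(t)=(4\pi)^{-1/2}e^{-t^2/4}$. Moreover, $\mathbb E[\mathbf a_i\mid G]=G\mathbf c/2$ and $\mathbb E[\|\mathbf a_i\|_2^2\mid G]\le k(1+G^2)$. It follows that $\mathbb E[\psi(v_i)\mathbf a_i]=\mathcal T\psi(x_i)\,\mathbf c$, where
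$$\mathcal T\psi(x)=\int_0^\infty\frac t2\varphi(t)\big(\psi(x+t)-\psi(x)\big)\,dt.$$
Since $t\varphi(t)/2=-\varphi'(t)$,
$$\mathcal T\chi(x)=\varphi(-2-x)\mathbf 1_{\{x<-2\}}+\varphi(2-x)\mathbf 1_{\{x<2\}}\ge0.$$
Let $V(x)=\mathbb E[(1+G^2)\mathbf 1_{\{|x+\mathrm{ReLU}(G)|\le\delta\}}]\le3$. We compare $V$ with $\mathcal T\psi$ in three cases.

- If $|x|\le\delta$, then $\mathcal T\psi(x)\ge\mathcal T\psi_0(x)=\varphi(\delta-x)\ge\varphi(2)$.
- If $x>\delta$, then $\mathcal T\psi(x)\ge0=V(x)$.
- If $x<-\delta$, then
$$V(x)+|\mathcal T\psi_0(x)|=\int_{|x|-\delta}^{|x|+\delta}\Big(1+t^2+\frac t2\Big)\varphi(t)\,dt\le C_2\delta\,\mathcal T\chi(x).$$
For $x\ge-2$, this holds because $\mathcal T\chi(x)\ge\varphi(4)$. For $x<-2$, it holds because $x^2\varphi(|x|-1)/\varphi(|x|-2)$ is bounded. Thus $\mathcal T\psi(x)\ge V(x)$.

So $S=\sum_i\mathcal T\psi(x_i)\ge\varphi(2)d_0$ and $\sum_iV(x_i)=O(S)$. By independence of the rows,
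$$\mathbb E\|\mathbf z-S\mathbf c\|_2^2\le k\sum_i\big(2V(x_i)+8C_2^2\delta^2\big)=O\big(k(S+\delta^2d)\big).$$
The upper bound follows from $\|\hat{\mathbf c}-\mathbf c\|_2\le\min\{2,\,2\|\mathbf z/S-\mathbf c\|_2\}$.

**Lower bound.** We use Assouad's method. Suppose $\mathbf x$ is drawn independently of everything else, and can be written as an admissible $\mathbf e+\mathbf w$ with probability at least $0.97$. Suppose also that the laws of $(A,\mathbf v)$ under any $\mathbf c,\mathbf c'$ have KL divergence at most $\mathcal I\|\mathbf c-\mathbf c'\|_2^2$.

Put $h=\min\{1,\sqrt{(k-1)/(8\mathcal I)}\}$. Let the first $k-1$ coordinates of $\mathbf c$ be $\pm h/\sqrt{k-1}$, with independent uniform signs, and let the last be $\sqrt{1-h^2}$. By Pinsker's inequality, changing one sign changes the law by at most $1/2$ in total variation.

The fraction $f$ of wrong signs in any estimate therefore has mean at least $1/4$. Also $\|\hat{\mathbf c}-\mathbf c\|_2\ge h\sqrt f\ge hf$. Discarding inadmissible $\mathbf x$ leaves minimax risk at least $0.22h$. We apply this to two distributions of $\mathbf x$.

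First, let $s$ fixed coordinates be independent $N(0,d)$, and let the others be zero. By data processing, a clean coordinate contributes at most $\|\mathbf c-\mathbf c'\|_2^2/2$ to the divergence. For a corrupted coordinate, reveal $b_i$ and use that ReLU is $1$-Lipschitz. Its contribution is at most $\|\mathbf c-\mathbf c'\|_2^2/(2d)$. We may take $\mathcal I=d_0$, which gives risk $\Omega(\min\{1,\sqrt{k/d_0}\})$. This suffices if $\delta=0$ or $d_0>d/100$.

Otherwise, let all $x_i$ be independent $N(0,\varsigma^2)$, where $\varsigma=\delta d/(100d_0)\ge\delta$. The number of coordinates in $[-\delta,\delta]$ is binomial with mean at least $48d_0$. By Chebyshev's inequality, it is at least $d_0$ with probability at least $0.97$, and then $\mathbf x$ is admissible. Revealing $\mathbf b$ shows that we may take $\mathcal I=d/(2\varsigma^2)$. This gives risk $\Omega(\min\{1,\delta\sqrt{kd}/d_0\})$. ∎

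## Appendix A. Proofs of Section 3.1

*Proof of Lemma 2.* We use the following fact.

> (F) If an affine function has absolute value at most $\zeta$ on $9/10$ of a cube of side $2$, then its slopes along the cube's axes and its value at the center are at most $2\zeta$ in absolute value.

Indeed, for each axis, Fubini's theorem gives two points of the subset that differ only along that axis, by at least $1$. The subset also contains two points symmetric about the center.

Let $\mathcal V=\hat A\mathbb R^k+\hat{\mathbf b}$, an affine space of dimension at most $k$. A represented message $\mathbf y$ has a *witness* $\boldsymbol\xi\in\mathcal V$. It satisfies $|\xi_i-y_i|\le\eta$ when $y_i>\eta$, and $\xi_i\le\eta$ when $y_i=0$.

**Choosing coordinates.** Let $\Pi$ be the set of $k$ control and coordinate units. The matrix $A_\Pi$ is block triangular with two identity blocks, so $A_\Pi^{-1}=O^*(1)$. Define $\pi(\boldsymbol\xi)=A_\Pi^{-1}\boldsymbol\xi_\Pi$.

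The units in $\Pi$ are active on all three cubes. The witness of a represented cube point $\mathbf c$ therefore satisfies $\pi(\boldsymbol\xi)=\mathbf c+O^*(\eta)$. If $\pi(\mathcal V)$ lay in a hyperplane, an affine function with largest absolute slope $1$ would be $O^*(\eta)$ on $9/10$ of $\mathcal K_0$. This contradicts (F). Hence $\pi:\mathcal V\to\mathbb R^k$ is onto, and it is a bijection because $\dim\mathcal V\le k$.

Write $\pi^{-1}(\mathbf c)_i=(A\mathbf c)_i+g_i(\mathbf c)$, where $g_i$ is affine with largest absolute slope $s_i$. For a represented cube point $\mathbf c$ and its witness,
$$g_i(\mathbf c)=\xi_i-(A\mathbf c)_i+O^*(\eta(1+s_i)). \tag{4}$$

**Units outside the banks.** These are active on $\mathcal K_0$, so $|\xi_i-(A\mathbf c)_i|\le2\eta$ there. By (4) and (F), $s_i=O^*(\eta(1+s_i))$, and so $s_i=O^*(\eta)$. The value of $g_i$ at the center is also $O^*(\eta)$. Since the center is $O^*(1)$, every coefficient of $g_i$ is $O^*(\eta)$.

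**Units in the banks.** Let $i$ be in the first bank. It is active on $\mathcal K_1$. By (4) and (F), all coefficients of $g_i$ other than those of $\mathbf u$ are $O^*(\eta(1+s_i))$, including the constant term.

Let $\mathbf a$ be the vector of coefficients of $\mathbf u$. On $\mathcal K_0$ the unit is inactive, so $\xi_i\le\eta$. By (4),
$$\langle\mathbf a,\mathbf u\rangle\le O^*(1+\eta s_i)$$
on $9/10$ of $\mathcal K_0$. On the other hand, $\langle\mathbf a,\mathbf u\rangle\ge\|\mathbf a\|_\infty/2$ on at least $1/8$ of $\mathcal K_0$. Indeed, the term with the largest coefficient is this large with probability $1/4$, and the remaining sum is independent and symmetric.

The two subsets intersect. Thus $s_i=O^*(1+\eta s_i)$, which gives $s_i=O^*(1)$. Add $\mathbf a$ to the corresponding row of $W$ to define $\hat W$. Define $\hat W'$ in the same way, using the second bank and $\mathcal K_2$. We have shown that, for all $\mathbf c$,
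$$\pi^{-1}(\mathbf c)=A(\hat W,\hat W')\,\mathbf c+O^*\big(\eta(1+\|\mathbf c\|_\infty)\big). \tag{5}$$

**Completing the proof.** Let $\pi^{-1}(\mathbf c)$ be a witness for $\mathbf y^Q$, where $\mathbf c=(\mathbf x,\boldsymbol\kappa)$. Put $\zeta=\eta(1+\|\mathbf c\|_\infty)$. By (5), the control units give $\boldsymbol\kappa=\boldsymbol\kappa^Q+O^*(\zeta)$. The units in $E$ and $I$ then give all constraints of $Q$ up to $O^*(\zeta)$. The box constraint now yields $\|\mathbf c\|_\infty\le O^*(1)+O^*(\eta)\|\mathbf c\|_\infty$. Hence $\mathbf c=O^*(1)$ and $\zeta=O^*(\eta)$. ∎

*Proof of Lemma 3.* Define $\Delta_l=\beta_l-\alpha_l^2-2\alpha_lr_l$. Expanding the square gives
$$Z-X^2=\sum_lB^{2l}\Delta_l. \tag{6}$$
When $o=1$, we also have
$$\ell_{l,a}=-\Delta_l-(\alpha_l-a)^2-2(\alpha_l-a)r_l. \tag{7}$$
If $\|\boldsymbol\alpha\|_\infty\le m$, then $|r_l|\le m/(B-1)\le1/16$.

**Part (a).** Set all unspecified variables to zero. For the check query, take $z=z'=\theta$. For a gap query, take $z=\theta$, $u'_j=\theta-2t$ and $z'=\theta(\theta-2t)$. The inequality on $z'$ becomes $(\theta-t)^2\ge1$.

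For a bit query, take $z=u'_j=\theta$, $z'=\theta^2$ and $\alpha_l=a_l$. Choose $\beta_l$ so that every $\Delta_l=0$. The decoder equations hold by (6). By (7), $\ell_{l,a_l}=0$, and $\ell_{l,a}\le-\frac78|a_l-a|$ for $a\ne a_l$. The required digit and bit inequalities follow. All three solutions lie in the box.

**Part (b).** Apply Lemma 2, and write $\approx$ for equality up to $O^*(\eta)$. Put $\hat\theta=\hat W_{ij}$. The check query gives $\hat W'_{ij}\approx\hat\theta$.

Let $t$ be a point of $\{-T,\dots,T\}$ nearest to $\hat\theta$. If its gap message were represented, we would have $z\approx\hat\theta$ and $z'\approx\hat\theta(\hat\theta-2t)$. The range inequalities would give $|\hat\theta-t|\le1/2$. The inequality on $z'$ would give $(\hat\theta-t)^2\ge1-O^*(\eta)$, a contradiction.

Now suppose the bit message $(l_0,h,\sigma)$ is represented. Then $X\approx z\approx\hat\theta$ and $Z\approx z'\approx\hat\theta^2$. The digit inequalities place each $\alpha_l$ within $O^*(\eta)$ of $[0,m-1]$. Let $a_l$ be a nearest digit, and put $t_l=\alpha_l-a_l$, so that $|t_l|\le1/2$. By (7), the digit inequalities for $a_l$ give
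$$\Delta_l\ge\tfrac34|t_l|-t_l^2-\tfrac18|t_l|-O^*(\eta)\ge\tfrac18|t_l|-O^*(\eta).$$
Since $Z-X^2\approx0$ and $B^L\le\Lambda$, identity (6) forces $\Delta_l\approx0$ and $t_l\approx0$ for every $l$.

Consequently, $\sum_lB^la_l$ is the integer nearest to $\hat\theta$. The digits $a_l$ are therefore the same for all represented bit messages of the cell. Moreover, $\ell_{l_0,a_{l_0}}+o/2\approx1/2$, so this form cannot belong to the bit group $(l_0,h,\sigma)$. Hence $\sigma$ is the $h$-th bit of $a_{l_0}$, and only one value of $\sigma$ is possible. ∎
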